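\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbf E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}

\begin{center}
\textbf{TRAJECTORY INFERENCE FOR A BRANCHING SDE\\ WITH UNKNOWN DEATH AND SUBSAMPLING}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ventre et al.\ showed that a time course of lineage trees determines the law of motion of dividing cells, provided that no cell dies and every cell is sequenced. Otherwise their method is biased, and they argued that the bias is inherent to the data. We show that it can be removed. On a compact state space, we construct a consistent estimator of the law of motion when the birth and death rates are unknown functions of time and state, and the sampling probability is an unknown function of time. The estimator solves a convex problem, and it only needs to know which cells belong to the same tree. Besides regularity, we assume only that death does not depend on the state before divisions begin, and this cannot be dropped. We also find the minimax risk up to constants. For a drift of smoothness $s>g/2+3$ on the torus of dimension $g\ge3$, the squared error from $N$ trees on an interior time window is of order $(N\log N)^{-2s/(2s+g+6)}$. Observing the dated lineage trees does not improve this rate.
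\end{abstract}

\section{Introduction}

A cell is destroyed when it is sequenced. A developmental time course therefore consists of different cells at different times, and the motion of a single cell has to be inferred. Lavenant et al.~\cite{Lav} proved that this is possible when cells follow an SDE with gradient drift and neither divide nor die. Birth and death are a serious obstacle, because a region of state space can fill up either by migration or by growth~\cite{Wei}. The methods of~\cite{Lav,Chi} thus ask for the growth rate as an input.

\bigskip

Ventre et al.~\cite{Ven} used lineage tracing to dispense with this input. They give weight $2^{-m}$ to a cell with $m$ recorded divisions and apply the estimator of~\cite{Lav}. Their main theorem \cite[Theorems 1 and 7]{Ven} states that the result converges narrowly to the true law if there is no death and no subsampling. With either of the two, divisions disappear from the tree and the drift acquires a bias. They attribute this bias to nonidentifiability \cite[Remark 13]{Ven}. Their consistency result with death \cite[Theorem 14]{Ven} requires both the death rate and the true numbers of divisions.

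We prove consistency without these requirements. The additional information lies in the joint positions of \emph{pairs} of cells from the same tree.

\bigskip

Correlations between relatives were used by Hormoz et al.~\cite{Hor} to infer switching rates between finitely many states. LineageOT~\cite{For} and the generative model of Gowri et al.~\cite{Gow} also combine states with lineages, and the latter matches distributions of sister pairs across trees. We know of no consistency theorem for such methods under unknown death. In phylogenetics, a tree observed at a single time does not determine time-varying birth and death rates~\cite{LP}. For populations without branching, Yao et al.~\cite{Yao} obtain rates for the marginals, and Yi et al.~\cite{Yi} obtain minimax rates for the tangent velocity field. Our estimators fit the weak form of a PDE by least squares, as in~\cite{MB,NM}.

\subsubsection*{Mathematical overview}

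During the time interval $[0,1]$, each cell moves in a space $\X$ of dimension $g$ according to
\begin{equation}\label{sde}
\mathrm dX_t=v(t,X_t)\dd t+\sqrt\tau\dd B_t,\qquad v=-\nabla\Psi .
\end{equation}
It divides in two at rate $b(t,x)$ and dies at rate $d(t,x)$. A tree starts from one cell with law $\mu_0$. When the tree is measured, at time $t$, each living cell is sampled independently with probability $q(t)$. Only $\tau>0$ is known. The target is the law $P^\tau$ of \eqref{sde} started from $\mu_0$. Our two results, Theorems~\ref{cons} and~\ref{rate}, are in short the following.

\begin{theo}\label{main}
Suppose that we observe the positions of the sampled cells, grouped by tree, with at least one tree at each of $N$ timepoints that become dense in $[0,1]$.
\begin{enumerate}
\item Under Assumptions~\ref{reg} and~\ref{early}, there are consistent estimators of $v$ in the uniform norm and of $P^\tau$ in the narrow topology, which use no knowledge of $b$, $d$ or $q$. If $\mu_0$ has a density, the convergence to $P^\tau$ holds in total variation.
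\item Let $\X=\T^g$ with $g\ge3$, and take one tree at each of $N$ equally spaced times. Over the smoothness class of Section~\ref{secrate}, the minimax squared $L^2$ risk for $v$ on an interior time window is of order $(N\log N)^{-2s/(2s+g+6)}$. This remains true if the dated lineage trees are observed.
\end{enumerate}
\end{theo}

Let $\rho_t$ and $\gamma_t$ be the intensities of sampled cells and of sampled pairs in one tree. Away from the diagonal, the growth rate cancels from the equation for the pair correlation $c_t=\gamma_t/(\rho_t\otimes\rho_t)$. Hence, if two drifts explain the same data, the flow of their difference preserves $c_t$. But $c_t$ is a positive definite kernel that separates points, and we show that no nontrivial gradient flow on a compact space preserves it. The logarithmic gain in the rate comes from close relatives: each dyadic range of distances between two cells carries about the same information.

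\subsection*{Organization of the paper}

Section~\ref{secset} gives the setting. Section~\ref{secpairs} proves identifiability from pairs, and Section~\ref{seccons} proves consistency. Section~\ref{secrate} contains the upper and lower bounds on the risk.

\section{Observations and mathematical assumptions}\label{secset}

\subsection{Description of the data}

The timepoints are $0=t_0<t_1<\dots<t_N=1$, with $\max_i(t_i-t_{i-1})\to0$ as $N\to\infty$. At $t_i$ we measure $K_i\ge1$ trees, and all trees are independent. A tree without sampled cells still counts in $K_i$. Let $x_{jki}$ be the position of the $j$th sampled cell of the $k$th tree at $t_i$. Our estimators are built from
\[
\hat\rho=\sum_{i=1}^N\frac{t_i-t_{i-1}}{K_i}\sum_k\sum_j\delta_{(t_i,x_{jki})},\qquad
\hat\gamma=\sum_{i=1}^N\frac{t_i-t_{i-1}}{K_i}\sum_k\sum_{j\ne j'}\delta_{(t_i,x_{jki},x_{j'ki})}.
\]
The \emph{dated lineage tree} records in addition the time of the last common ancestor of every two sampled cells. It appears only in our negative results.

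\subsection{Description of the model}

\begin{assu}\label{reg}
$\X$ is a compact connected Riemannian manifold without boundary. The field $v$ and the rates $b,d\ge0$ are Lipschitz on $[0,1]\times\X$. The function $q:[0,1]\to(0,1]$ has a Lipschitz derivative $\dot q$.
\end{assu}

This is the state space of the theorems of~\cite{Lav} on which the proof in~\cite{Ven} rests. Assumption~\ref{reg} holds throughout. Let $t_b=\inf\{t:b(t,\cdot)\not\equiv0\}$, with $t_b=1$ if $b\equiv0$.

\begin{assu}\label{early}
For $t<t_b$, the rate $d(t,x)$ does not depend on $x$.
\end{assu}

This holds when $d=0$, which is the case of~\cite[Theorem 7]{Ven}. It places no restriction on $d$ if $b(0,x)>0$ at a single point $x$.

\subsubsection*{Classical facts}

Put $a=b-d+\dot q/q$ and $A=\frac\tau2\Delta+v\cdot\nabla+a$. The letter $C$ denotes a constant that may change from line to line.

\medskip\noindent\textbf{Fundamental solution}~\cite{Aro,LSU}. There is a positive continuous kernel $G(r,\xi;t,x)$, $r<t$, with the following properties. In $(r,\xi)$ it solves $\partial_rG+AG=0$ classically and tends to $\delta_x$ as $r\uparrow t$. In $(t,x)$ it solves $\partial_tG=A^*G$ weakly and has a continuous gradient. It is bounded below when $t-r$ is, and
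\begin{equation}\label{gauss}
G+\sqrt{t-r}\,|\nabla_xG|\le C\Gamma,\qquad
\Gamma=(t-r)^{-g/2}\exp\Big(-\frac{\operatorname{dist}(x,\xi)^2}{C(t-r)}\Big).
\end{equation}
The constants are uniform over bounded sets of Lipschitz coefficients. The kernel is the sum of its Duhamel series around the heat kernel, and so depends continuously on $v$, $\dv v$ and $a$ in the uniform norm.

\medskip\noindent\textbf{Unique continuation.} Let $w\in C^{1,2}((0,t)\times\X)$ satisfy $|\partial_rw+\frac\tau2\Delta w|\le C(|w|+|\nabla w|)$. If $w$ vanishes near $(r_0,x_0)$, then $w(r_0,\cdot)=0$ (\cite{EF}, applied in successive charts). If $w(r_0,\cdot)=0$, then $w=0$ on $[r_0,t)\times\X$~\cite{LM}.

\subsubsection*{Domination by a Yule process}

A tree can be built from a Yule process of constant rate $\bar b\ge\sup b$ whose cells follow \eqref{sde}. At each division, discard one daughter with probability $1-b/\bar b$; then kill at rate $d$ and subsample. Let $n=n_t$ be the size of the Yule process at the measurement time $t$, which is geometrically distributed. Let $\ell$ be the time since its last division, with $\ell=1$ if there was none.

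\begin{lem}\label{yule}
For integers $p\ge0$ and for $\Lambda\ge2$, we have $\E[n^p\min(\ell^{-1},\Lambda^2)]\le C_p\log\Lambda$, uniformly in $t\le1$.
\end{lem}

\begin{proof}
Let $r<1$. On $\{\ell<r\}$ we have $n_t^p\le n_t^{p+1}-n_{(t-r)^+}^{p+1}$. The map $t\mapsto\E n_t^{p+1}$ is smooth, so $\E[n^p;\ell<r]\le C_pr$. Now use $\min(\ell^{-1},\Lambda^2)\le1+\int_{\Lambda^{-2}}^1\mathbf 1_{\ell<r}\,r^{-2}\dd r$.
\end{proof}

\section{Deconvolving birth and death using pairs of cells}\label{secpairs}

\subsection{Master equations for cells and for pairs}

For a tree measured at $t$, let $\rho_t$ be the intensity of sampled cells and $\gamma_t$ that of ordered pairs of distinct sampled cells. The many-to-one and many-to-two formulas~\cite{HR} read
\begin{equation}\label{mom}
\begin{aligned}
\rho_t(x)&=q(0)\int G(0,\xi;t,x)\,\mu_0(\mathrm d\xi),\\
\gamma_t(x,y)&=2\int_0^t\!\!\int(qb\rho)(r,\xi)\,G(r,\xi;t,x)\,G(r,\xi;t,y)\dd\xi\dd r .
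\end{aligned}
\end{equation}
Indeed, the sampled descendants of a cell at $(r,\xi)$ have intensity $q(r)G$, divisions have intensity $b\rho/q$, and each pair is separated by exactly one division. For $t>0$, the density $\rho_t$ is positive and $C^1$. By \eqref{gauss}, the \emph{pair correlation}
\[
c_t(x,y)=\frac{\gamma_t(x,y)}{\rho_t(x)\rho_t(y)}
\]
is $C^1$ off the diagonal. From \eqref{mom} we get, in the weak sense,
\begin{equation}\label{master}
\partial_t\rho=A^*\rho,\qquad \partial_t\gamma=(A_x^*+A_y^*)\gamma+2qb\rho\,\delta_{x=y}.
\end{equation}

A \emph{candidate} is a Lipschitz pair $\theta=(\tilde v,\tilde a)$ such that each $\tilde v(t,\cdot)$ is a gradient. The true one is $\theta_*=(v,a)$. With $A^\theta=\frac\tau2\Delta+\tilde v\cdot\nabla+\tilde a$, define the residuals
\[
R^1(\theta)[f]=\langle\rho,(\partial_t+A^\theta)f\rangle,\qquad
R^2(\theta)[F]=\langle\gamma,(\partial_t+A_x^\theta+A_y^\theta)F\rangle .
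\]
The brackets integrate over time and space. The test functions are smooth and vanish near $t=0$ and $t=1$, and $F$ vanishes on the diagonal. Replacing $\rho,\gamma$ by $\hat\rho,\hat\gamma$ defines $\hat R^1,\hat R^2$. These are affine in $\theta$ and can be computed from the data.

\begin{prop}\label{ident}
Let $u=\tilde v-v$ and $\zeta=\tilde a-a$. Then $R^1=\zeta\rho-\dv(u\rho)$, and off the diagonal
\begin{equation}\label{key}
R^2=c\,\big[R^1(x)\rho(y)+\rho(x)R^1(y)\big]-\rho(x)\rho(y)\big[u(x)\cdot\nabla_xc+u(y)\cdot\nabla_yc\big].
\end{equation}
\end{prop}

\begin{proof}
Both residuals vanish at $\theta_*$ by \eqref{master}. Subtracting and integrating by parts gives the formula for $R^1$, and
$R^2=(\zeta(x)+\zeta(y))\gamma-\dv_x(u(x)\gamma)-\dv_y(u(y)\gamma)$. Substitute $\gamma=c\,\rho\otimes\rho$.
\end{proof}

\subsection{Identification of the drift}

\begin{prop}\label{rigid}
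Fix $t>t_b$. Let $u=\nabla\phi$ be a Lipschitz field on $\X$ with
$u(x)\cdot\nabla_xc_t(x,y)+u(y)\cdot\nabla_yc_t(x,y)=0$ for all $x\ne y$. Then $u=0$.
\end{prop}

\begin{proof}
Put $k_x(r,\xi)=G(r,\xi;t,x)/\rho_t(x)$, and let $\pi$ be the measure $2qb\rho\dd r\dd\xi$ on $(0,t)\times\X$. By \eqref{mom}, $c_t(x,y)=\int k_xk_y\dd\pi$.

Suppose that $u(x_0)\ne0$, and let $(x_\sigma)_{\sigma\in\mathbb R}$ be the orbit of $x_0$ under $u$. The function $\phi(x_\sigma)$ is bounded and has derivative $|u(x_\sigma)|^2>0$. By compactness, $x_\sigma$ converges along some sequences $\sigma\to\pm\infty$ to zeros $p^\pm$ of $u$. They satisfy $\phi(p^-)<\phi(x_\sigma)<\phi(p^+)$ for every $\sigma$.

Since $u(p^+)=0$, the hypothesis shows that $c_t(p^+,x_\sigma)$ is constant in $\sigma$. Letting $x_\sigma\to p^-$ identifies the constant as $c_t(p^+,p^-)<\infty$. Letting $x_\sigma\to p^+$, Fatou's lemma gives $\int k_{p^+}^2\dd\pi\le c_t(p^+,p^-)$. The same bound holds for $p^-$. Therefore
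\[
\int(k_{p^+}-k_{p^-})^2\dd\pi=\int k_{p^+}^2\dd\pi+\int k_{p^-}^2\dd\pi-2c_t(p^+,p^-)\le0 .
\]
So $w=k_{p^+}-k_{p^-}$ vanishes on the open subset $\{b>0\}$ of $(0,t)\times\X$, which is nonempty because $t>t_b$. As $\partial_rw+Aw=0$, unique continuation gives $w(r,\cdot)=0$ for all $r$ near $t$. Letting $r\uparrow t$ yields $\delta_{p^+}/\rho_t(p^+)=\delta_{p^-}/\rho_t(p^-)$. This contradicts $p^+\neq p^-$.
\end{proof}

\begin{cor}\label{unique}
Under Assumption~\ref{early}, $\theta_*$ is the only candidate such that $R^1=0$, $R^2=0$ off the diagonal, and $\nabla\tilde a=0$ for $t<t_b$.
\end{cor}

\begin{proof}
For $t>t_b$, \eqref{key} and Proposition~\ref{rigid} give $u=0$. Then $R^1=0$ gives $\zeta=0$. For $t<t_b$, $\zeta$ does not depend on $x$, so integrating $\zeta\rho=\dv(u\rho)$ over $\X$ gives $\zeta=0$. Testing against the potential of $u$ then gives $\int|u|^2\rho=0$.
\end{proof}

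Once $v$ and $a$ are known, the source term in \eqref{master} determines $qb$. So $b$ and $d$ are identified too if $q$ is known.

\begin{rem}\label{necessary}
Assumption~\ref{early} cannot be dropped. Take any smooth model with $t_b>0$ and $d>0$, and a small gradient field $u\ne0$ that is smooth and supported in $(0,t_b)\times\X$. Replace $(v,d)$ by $(v+u,\,d-\dv(u\rho)/\rho)$. By Proposition~\ref{ident}, $\rho$ is unchanged. Up to time $t_b$ a tree has at most one cell, whose law is determined by $\rho$, and after $t_b$ the two dynamics agree. Hence the dated lineage trees, with the positions of their leaves, have the same law in both models at every time.
\end{rem}

\section{Consistent trajectory inference with death and subsampling}\label{seccons}

Choose sequences $f_m\in C_c^\infty((0,1)\times\X)$ and $F_m\in C_c^\infty((0,1)\times\{x\ne y\})$, of $C^3$ norm at most $1$, whose spans are dense in these spaces for the $C^2$ norm. Let $\hat t_b$ be the first timepoint at which some tree has at least two sampled cells, or $1$ if there is none. Define
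\[
Q_N(\theta)=\sum_{m\ge1}2^{-m}\big(\hat R^1(\theta)[f_m]^2+\hat R^2(\theta)[F_m]^2\big)+\int_0^{\hat t_b}\!\!\int_\X|\nabla\tilde a|^2 .
\]
Let $\hat\theta=(\hat v,\hat a)$ minimize the convex functional $Q_N(\theta)+\lambda\|\theta\|_{\rm Lip}^2$ over all candidates, where $\|\cdot\|_{\rm Lip}$ includes the uniform norm. A minimizer exists by the Arzel\`a--Ascoli theorem and lower semicontinuity.

To define $\hat\mu_0$, take the spatial marginal of $\hat\rho$ restricted to $t\le\lambda$, normalize it (arbitrarily if it is zero), and run the heat flow for a time $h$. Let $\hat P$ be the law of the SDE with drift $\hat v$, diffusivity $\tau$ and initial law $\hat\mu_0$.

\begin{theo}\label{cons}
Under Assumptions~\ref{reg} and~\ref{early}, for every $\varepsilon>0$,
\[
\lim_{\lambda\to0}\limsup_{N\to\infty}\mathbf P\big(\|\hat\theta-\theta_*\|_\infty>\varepsilon\big)=0 .
\]
When $N\to\infty$, then $\lambda\to0$, then $h\to0$, the law $\hat P$ converges narrowly to $P^\tau$ in probability. If $\mu_0$ has a density, it converges in total variation.
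\end{theo}

\begin{proof}
For continuous $\Phi$, the mean of $\langle\hat\gamma,\Phi\rangle$ is a Riemann sum for $\langle\gamma,\Phi\rangle$. Its variance is at most $\|\Phi\|_\infty^2\E[n_1^4]\max_i(t_i-t_{i-1})$. So $\langle\hat\gamma,\Phi\rangle\to\langle\gamma,\Phi\rangle$ in probability. Using finite nets and the case $\Phi=1$, the convergence is uniform over bounded sets of Lipschitz functions. The same holds for $\hat\rho$.

Next, $\hat t_b\ge t_b$. For each $\eta>0$, a tree measured after $t_b+\eta$ has at least two sampled cells with probability bounded below. Hence $\hat t_b\to t_b$ in probability. It follows that $Q_N\to Q$ in probability, uniformly on Lipschitz balls, where $Q$ is defined with $R^1,R^2,t_b$. By Corollary~\ref{unique}, $\theta_*$ is the only zero of $Q$.

Let $\varrho^2=\|\theta_*\|_{\rm Lip}^2+1$ and fix $\lambda$. With probability tending to $1$, $|Q_N-Q|\le\lambda$ on the ball of radius $\varrho$. On this event, comparing $\hat\theta$ with $\theta_*$ gives $\|\hat\theta\|_{\rm Lip}\le\varrho$ and $Q(\hat\theta)\le\lambda(\varrho^2+1)$. In the uniform norm the ball is compact and $Q$ is lower semicontinuous. So $Q$ has a positive lower bound on the part of the ball where $\|\theta-\theta_*\|_\infty\ge\varepsilon$. This proves the first claim.

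Let $P^\tau_\mu$ be the law of \eqref{sde} started from $\mu$. By Girsanov's theorem and Pinsker's inequality, $\|\hat P-P^\tau_{\hat\mu_0}\|_{\rm TV}\le C\|\hat v-v\|_\infty$. As $N\to\infty$ and then $\lambda\to0$, $\hat\mu_0$ converges in total variation to the heat flow of $\mu_0$ at time $h$. As $h\to0$, this converges to $\mu_0$ narrowly, and in total variation if $\mu_0$ has a density. The map $\mu\mapsto P_\mu^\tau$ is continuous for both topologies.
\end{proof}

\section{The optimal rate of convergence}\label{secrate}

\subsection{Minimax theorem}

From now on $\X=\T^g=\mathbb R^g/\mathbb Z^g$ with $g\ge3$, $t_i=i/N$ and $K_i=1$. Write $\mathcal C^s$ for the parabolic H\"older space, of order $s$ in space and $s/2$ in time. Fix $L\ge2$ and a noninteger $s>g/2+3$. Let $\mathfrak M$ be the class of models with arbitrary $\mu_0$ and
\[
\|v\|_{\mathcal C^s},\ \|b\|_{\mathcal C^{s-1}},\ \|d\|_{\mathcal C^{s-1}},\ \|\dot q/q\|_{\mathcal C^{s-1}}\le L,\qquad b,\,q\ge1/L .
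\]
The rates thus have the smoothness of $\dv v$, next to which they appear in $A^*$. Fix a compact interval $J\subset(0,1)$ of positive length. Constants now depend only on $g,s,L,\tau,J$.

\begin{theo}\label{rate}
For all large $N$,
\[
C^{-1}(N\log N)^{-\frac{2s}{2s+g+6}}\le\inf_{\hat v}\sup_{\mathfrak M}\E\int_J\!\int_{\T^g}|\hat v-v|^2\le C\,(N\log N)^{-\frac{2s}{2s+g+6}} .
\]
The upper bound is attained by an estimator that uses only $\hat\rho$ and $\hat\gamma$. The lower bound holds even if the dated lineage trees are observed, $q=1$, and $b$ and $\mu_0$ are known.
\end{theo}

The marginals of $P^\tau$ are bounded above and below on $J$. By Girsanov's theorem, the loss is therefore comparable to the relative entropy of the true path law on $J$ with respect to the estimated one, when both start from the true marginal.

\subsubsection*{Description of the estimator}

Take smooth cutoffs $\omega,\omega_1:[0,1]\to[0,1]$, supported in a compact interval $J'\subset(0,1)$, with $\omega=1$ on $J$ and $\omega_1=1$ on the support of $\omega$. We regard functions supported in $J'\times\T^g$ as functions on $\T^{1+g}$.

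For $\nu=(j,k)\in\mathbb Z\times\mathbb Z^g$, let $e_\nu=e^{2\pi i(jt+k\cdot x)}$. Let $\Pi_\Lambda$ be the projection on the frequencies $I_\Lambda=\{|j|\le\Lambda^2,\ |k|_\infty\le\Lambda\}$. We use the $L^2$ norm $\|f\|$ and the $L^2_tH^{-1}_x$ norm $\|f\|_-^2=\sum_\nu(1+|k|^2)^{-1}|f_\nu|^2$. Jackson's theorem gives $\|(1-\Pi_\Lambda)f\|\le C\Lambda^{-s}\|f\|_{\mathcal C^s}$, and likewise with $s-1$. Set
\[
\Lambda_0=(N\log N)^{\frac1{2s+g+6}},\qquad\Lambda_1=N^{\frac1{2s+g+4}},\qquad\delta=N^{-(2s+g+6)^{-3}}.
\]
For large $N$,
\begin{equation}\label{slack}
\log(1/\delta)\asymp\log N,\qquad\delta^{-g-3}\le\min(\Lambda_0,\Lambda_1/\Lambda_0),\qquad\Lambda_0^2\le\Lambda_1^2\le\sqrt N .
\end{equation}
Write $z$ for the shortest representative of $x-y$. We weight pairs by
\[
\chi_l=\exp\Big(-1\Big/\sum_{i=1}^g\sin^2\pi z_i\Big)\,e^{2\pi il\cdot y}\quad(l\in\mathbb Z^g),\qquad
\chi_*=\eta(|z|)\frac z{|z|^2}.
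\]
Here $0\le\eta\le1$ is smooth, supported in $[\delta,1/4]$, equal to $1$ on $[2\delta,1/8]$, and $|\eta^{(m)}(r)|\le C_mr^{-m}$. The weights $\chi_l$ vanish to infinite order on the diagonal, and $\chi_*$ is vector valued. Define distributions on $\T^{1+g}$ by
\[
R_\circ[f]=R^1[\omega f],\qquad R_\chi[f]=R^2[\omega(t)f(t,x)\chi(x,y)].
\]
Let $\mathbf R(\theta)$ be the family of all of them, and $\hat{\mathbf R}(\theta)$ its empirical version. We measure such families in the seminorm given by
\begin{align*}
\nn{\mathbf R}^2={}&\Lambda_1^{2s}\Big(\|\Pi_{4\Lambda_1}R_\circ\|_-^2+\sum_l2^{-|l|}\|\Pi_{4\Lambda_1}R_{\chi_l}\|_-^2\Big)\\
&+\frac{\Lambda_0^{2s}}{\log^2N}\Big(\|\Pi_{4\Lambda_0}R_\circ\|^2+\|\Pi_{4\Lambda_0}R_{\chi_*}\|^2\Big).
\end{align*}
The estimator $\hat\theta=(\hat v,\hat a)$ minimizes $\nn{\hat{\mathbf R}(\theta)}$ over the compact convex set $\Theta$ of candidates with $\|\tilde v\|_{\mathcal C^s}\le L$ and $\|\tilde a\|_{\mathcal C^{s-1}}\le3L$. The first line controls the error in a weak norm at a faster rate. The second line then controls it in $L^2$.

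\subsection{Stability of the reconstruction}

\begin{lem}\label{diag}
Uniformly over $\mathfrak M$ and on the time interval $J'$, $\rho$ is bounded below and bounded in $\mathcal C^{s+1}$, and
\begin{gather}
|\partial_t^j\nabla^m\gamma|+|\partial_t^j\nabla^mc|\le C|z|^{2-g-2j-m}\qquad(2j+m\le4),\label{derivs}\\
\nabla_xc=-\alpha(t,x)\,z|z|^{-g}+O(|z|^{2-g}),\qquad C^{-1}\le\alpha\le C.\label{asym}
\end{gather}
\end{lem}

\begin{proof}
Let $r_0=\frac14\min J'$. On $[r_0,1]$, the claims on $\rho$ follow from the bounds on $G$ and the interior Schauder estimates \cite[Chapter IV]{LSU}, since $A^*$ has coefficients bounded in $\mathcal C^{s-1}$.

Let $t\ge2r_0$. In \eqref{mom}, the times $r\le r_0$ contribute $O(1)$ to $\gamma$ and $\nabla_x\gamma$. For the other times, use \eqref{gauss} and
\begin{equation}\label{green}
\int_0^t\!\!\int\Gamma(r,\xi;t,x)\Gamma(r,\xi;t,y)\dd\xi\dd r\le C\int_0^1r^{-g/2}e^{-|z|^2/(Cr)}\dd r\le C|z|^{2-g}.
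\end{equation}
This gives $\gamma\le C|z|^{2-g}$. Off the diagonal, $\gamma$ solves the homogeneous equation in \eqref{master}. The Schauder estimates, rescaled to parabolic cylinders whose radius is a small multiple of $|z|$, give \eqref{derivs} for $\gamma$, and hence for $c$.

Let $H_r$ be the heat kernel of $\frac\tau2\Delta$. Duhamel's formula and \eqref{gauss} give $G=H_{t-r}+O(\sqrt{t-r}\,\Gamma)$ and $\nabla_xG=\nabla_xH_{t-r}+O(\Gamma)$. Also $qb\rho$ is Lipschitz for $r\ge r_0$. In the integral for $\nabla_x\gamma$, replace $G$ by $H$ and freeze $qb\rho$ at $(t,x)$. Each error is bounded by \eqref{green}, so
\[
\nabla_x\gamma=2(qb\rho)(t,x)\int_0^{t-r_0}\nabla H_{2r}(z)\dd r+O(|z|^{2-g}).
\]
Up to $O(1)$, the integral is the gradient $-z/(\tau|S^{g-1}||z|^g)$ of the Green function of $-\tau\Delta$ on $\mathbb R^g$. Dividing by $\rho\otimes\rho$ gives \eqref{asym} with $\alpha=2qb/(\tau|S^{g-1}|\rho)$.
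\end{proof}

For a weight $\chi$, define at each time $t\in J'$ the operators
\begin{align*}
U_\chi f(x)&=\int\chi\,c\,\big[f(x)\rho(y)+\rho(x)f(y)\big]\dd y,\\
V_\chi u(x)&=\int\chi\,\rho(x)\rho(y)\big[u(x)\cdot\nabla_xc+u(y)\cdot\nabla_yc\big]\dd y=:M_\chi(x)u(x)+B_\chi u(x).
\end{align*}
Each is a multiplication operator plus an integral operator. We call the multipliers and kernels their \emph{coefficients}. By \eqref{derivs}, the derivatives $\partial_t^j\nabla^m$ of the coefficients with $2j+m\le3$ are bounded by $CD_\chi$, where
\[
D_{\chi_l}=(1+|l|)^3,\qquad D_{\chi_*}=\delta^{-g-3}.
\]
The next lemma makes Proposition~\ref{rigid} quantitative, by the compactness argument familiar from Korn's inequality.

\begin{lem}\label{korn}
For every model in $\mathfrak M$, every $t\in J'$ and every gradient field $u$ on $\T^g$,
\[
\|u\|_{H^{-1}}^2\le C\sum_l2^{-|l|}\|V_{\chi_l}u\|_{H^{-1}}^2 .
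\]
\end{lem}

\begin{proof}
Otherwise there is a sequence of models, times and gradient fields $u_m$ with $\|u_m\|_{H^{-1}}=1$ along which the sum tends to $0$. Pass to a subsequence such that $u_m\rightharpoonup u$ in $H^{-1}$, the times converge to some $t$, the initial laws converge narrowly, and $v,\dv v,b,d,q,\dot q$ converge uniformly. The limit model lies in $\mathfrak M$. By \eqref{mom} and dominated convergence, $\rho$ and $c$ converge pointwise off the diagonal. By Lemma~\ref{diag}, the coefficients of each $V_{\chi_l}$ then converge in $C^1$. Thus $V_{\chi_l}u_m\to0$ in $H^{-1}$ for every $l$, where the operators are now those of the limit model at time $t$.

Each $B_{\chi_l}$ maps $H^{-1}$ boundedly into $C^1$, so it is compact on $H^{-1}$. Hence $M_{\chi_l}u_m\to-B_{\chi_l}u$ strongly.

Fix $x$, and suppose that $M_{\chi_l}(x)e=0$ for some vector $e$ and all $l$. By uniqueness of Fourier coefficients, $e\cdot\nabla_xc(x,y)=0$ for all $y\ne x$. Then \eqref{asym} forces $e=0$. By compactness of $\T^g$, there is a finite set of indices $l$ over which $\sum M_{\chi_l}^*M_{\chi_l}$ is invertible everywhere. So there are $C^1$ vector fields $W_l$ with $\sum W_lM_{\chi_l}=\mathrm{Id}$.

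It follows that $u_m\to u=-\sum W_lB_{\chi_l}u$ strongly. So $u$ is a nonzero $C^1$ gradient field with $V_{\chi_l}u=0$ for all $l$. By uniqueness of Fourier coefficients again, $u$ satisfies the hypothesis of Proposition~\ref{rigid}. As $t_b=0$, this is a contradiction.
\end{proof}

\begin{prop}\label{stab}
For large $N$, every model in $\mathfrak M$ and every $\theta\in\Theta$,
\[
\|\omega(\tilde v-v)\|\le C\Lambda_0^{-s}\big(1+\nn{\mathbf R(\theta)}\big).
\]
\end{prop}

\begin{proof}
Put $u=\omega(\tilde v-v)$ and $\kappa=1+\nn{\mathbf R(\theta)}$. Integrating \eqref{key} against $\omega\chi\dd y$ gives
\[
V_\chi u=U_\chi R_\circ-R_\chi .
\]
The diagonal contributes nothing, because $\chi$ vanishes there to infinite order. The field $u$ is bounded in $\mathcal C^s$. By Proposition~\ref{ident} and Lemma~\ref{diag}, $R_\circ$ is bounded in $\mathcal C^{s-1}$. We multiply all coefficients by $\omega_1$, which makes them periodic in time and preserves the identity.

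\medskip\underline{Step 1}: \emph{truncation.} Convolve the coefficients with Jackson kernels of degree at most $\Lambda^2$ in $t$ and $\Lambda$ in each space variable. This changes them and their first space derivatives by at most $CD_\chi\Lambda^{-2}$. The resulting operators $U^\Lambda,V^\Lambda$ are therefore within $CD_\chi\Lambda^{-2}$ of $U_\chi,V_\chi$ in operator norm, for both $\|\cdot\|$ and $\|\cdot\|_-$. By their frequency supports,
\[
\Pi_{2\Lambda}U^\Lambda(1-\Pi_{4\Lambda})=0,\qquad(1-\Pi_{2\Lambda})V^\Lambda\Pi_\Lambda=0 .
\]
Consequently
\begin{align*}
\Pi_{2\Lambda}V_\chi u&=\Pi_{2\Lambda}\big[U_\chi\Pi_{4\Lambda}R_\circ+(U_\chi-U^\Lambda)(1-\Pi_{4\Lambda})R_\circ-R_\chi\big],\\
(1-\Pi_{2\Lambda})V_\chi u&=(1-\Pi_{2\Lambda})\big[V_\chi(1-\Pi_\Lambda)u+(V_\chi-V^\Lambda)\Pi_\Lambda u\big].
\end{align*}
Let $\|\cdot\|_\bullet$ be either norm, or the corresponding operator norm. Jackson's theorem gives
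\begin{equation}\label{trunc}
\begin{aligned}
\|V_\chi u\|_\bullet\le{}&\|\Pi_{4\Lambda}R_\chi\|_\bullet+\|U_\chi\|_\bullet\|\Pi_{4\Lambda}R_\circ\|_\bullet\\
&+C\|V_\chi\|_\bullet\Lambda^{-s}+CD_\chi\big(\Lambda^{-s-1}+\Lambda^{-2}\|u\|_\bullet\big).
\end{aligned}
\end{equation}

\underline{Step 2}: \emph{the weak norm.} Apply \eqref{trunc} with $\chi_l$, $\Lambda_1$ and $\|\cdot\|_-$. The operator norms are at most $CD_{\chi_l}$. Square, sum with the weights $2^{-|l|}$, and use Lemma~\ref{korn} integrated in time. This gives $\|u\|_-\le C\kappa\Lambda_1^{-s}+C\Lambda_1^{-2}\|u\|_-$. Hence $\|u\|_-\le C\kappa\Lambda_1^{-s}$ for large $N$.

\medskip\underline{Step 3}: \emph{the $L^2$ norm.} Take $\chi=\chi_*$. By \eqref{derivs}, $|\chi_*|c\le C|z|^{1-g}$ and $|\chi_*||\nabla c|\le C|z|^{-g}\mathbf 1_{|z|\ge\delta}$. Young's inequality gives $\|U_{\chi_*}\|\le C$ and $\|V_{\chi_*}\|\le C\log N$. So \eqref{trunc} with $\Lambda_0$, together with \eqref{slack}, yields
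\[
\|V_{\chi_*}u\|\le C\kappa\Lambda_0^{-s}\log N+C\Lambda_0^{-1}\|u\|.
\]
By Step 2 and \eqref{slack}, $\|B_{\chi_*}u\|\le CD_{\chi_*}\|u\|_-\le C\kappa\Lambda_0^{-s}$. Finally, on the support of $u$, \eqref{asym} gives
\[
M_{\chi_*}=-\alpha\rho^2\int\eta(|z|)\frac{z\otimes z}{|z|^{g+2}}\dd z+O(1)
=-\alpha\rho^2\,\frac{|S^{g-1}|}{g}\log(1/\delta)\,\mathrm{Id}+O(1).
\]
Thus $\|u\|\log N\le C\|M_{\chi_*}u\|\le C\|V_{\chi_*}u\|+C\|B_{\chi_*}u\|$ for large $N$, and the claim follows.
\end{proof}

\subsection{Sampling error and the upper bound}

\begin{lem}\label{noise}
Let $\Xi=\sup_{\theta\in\Theta}\nn{\hat{\mathbf R}(\theta)-\mathbf R(\theta)}$. Then $\E\,\Xi^2\le C$, uniformly over $\mathfrak M$.
\end{lem}

\begin{proof}
Fix $\nu\in I_{4\Lambda_0}$ and put $F=\omega e_\nu\chi_*$. By \eqref{slack}, the functions $F$, $\nabla F$, $\Delta F$ and $\partial_tF$ are bounded by $C\Lambda_0^2(1+|\chi_*|)$. Let $\Phi_\theta=(\partial_t+A^\theta_x+A^\theta_y)F$. By \eqref{derivs}, the derivative of $t\mapsto\int\gamma_t\Phi_\theta(t,\cdot)$ is at most $C\Lambda_0^4$. So the Riemann sum error satisfies
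\[
|\langle\E\hat\gamma-\gamma,\Phi_\theta\rangle|\le C\Lambda_0^4/N\le C\Lambda_0^2/\sqrt N .
\]

For the fluctuations, condition on the genealogy of the dominating Yule process. Any two of its cells separated at least a time $\ell$ ago. By \eqref{gauss} and $g\ge3$, their positions satisfy $\E|z|^{-2}\le C/\ell$. Also $|\chi_*|\le1/\delta$. There are at most $n^2$ pairs, so Lemma~\ref{yule} gives, for one tree,
\[
\E\Big(\sum_{j\ne j'}\big(1+|\chi_*(x_j,x_{j'})|\big)\Big)^2\le C\,\E[n^4\min(\ell^{-1},\delta^{-2})]\le C\log N .
\]
Write $Z(\Phi)=\langle\hat\gamma-\E\hat\gamma,\Phi\rangle$. By independence of the trees, $\E|Z(\Phi)|^2\le C\Lambda_0^4\log N/N$ for every fixed $\Phi$ with $|\Phi|\le C\Lambda_0^2(1+|\chi_*|)$.

To take the supremum over $\theta$, use the summable weights $w_\mu=(1+|j|^{1/2}+|k|)^{-g-4}$, where $\mu=(j,k)$. Since $s-1>g/2+2$, the Fourier coefficients $a_\mu$ of $\omega_1\tilde a$ satisfy $\sum|a_\mu|^2/w_\mu\le C$. By the Cauchy--Schwarz inequality,
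\[
\sup_\Theta|Z(\tilde a(t,x)F)|^2\le C\sum_\mu w_\mu|Z(e_\mu(t,x)F)|^2 .
\]
The terms containing $\tilde a(t,y)$ or $\tilde v$ are bounded in the same way. Hence
\[
\E\sup_\Theta|(\hat R_{\chi_*}-R_{\chi_*})[e_\nu]|^2\le C\Lambda_0^4\log N/N .
\]

For the other components the weights are bounded, and $\E n^4\le C$ replaces Lemma~\ref{yule}. For $\nu\in I_{4\Lambda}$ and $\Lambda\in\{\Lambda_0,\Lambda_1\}$, the same argument gives the bounds $C(1+|l|)^4\Lambda^4/N$ for $R_{\chi_l}$ and $C\Lambda^4/N$ for $R_\circ$. Now $|I_{4\Lambda}|\le C\Lambda^{g+2}$, and $\sum_{I_{4\Lambda}}(1+|k|^2)^{-1}\le C\Lambda^g$ because $g\ge3$. Therefore
\[
\E\,\Xi^2\le C\frac{\Lambda_1^{2s+g+4}}N+C\frac{\Lambda_0^{2s+g+6}}{N\log N}\le C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{rate}]
We have $\theta_*\in\Theta$ and $\mathbf R(\theta_*)=0$. So
\[
\nn{\mathbf R(\hat\theta)}\le\Xi+\nn{\hat{\mathbf R}(\hat\theta)}\le\Xi+\nn{\hat{\mathbf R}(\theta_*)}\le2\,\Xi .
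\]
Proposition~\ref{stab} and Lemma~\ref{noise} give $\E\|\omega(\hat v-v)\|^2\le C\Lambda_0^{-2s}$.
\end{proof}

\subsection{The information in a dated lineage tree and the lower bound}

For a smooth gradient field $u$ with $|\dv u|\le1/2$, consider the model
\begin{equation}\label{alt}
v=u,\qquad b=1,\qquad d=1-\dv u,\qquad q=1,\qquad\mu_0\text{ uniform}.
\end{equation}
Death compensates the drift exactly, so that $\rho\equiv1$. Let $\mathbf P^u_t$ be the law of the dated lineage tree at time $t$, with the positions of its leaves.

\begin{prop}\label{info}
Let $\Lambda\ge2$. Suppose that $|u|\le\epsilon$, that $u$ has spatial frequencies only in $\Lambda\le|k|_\infty\le3\Lambda$, and that $\epsilon\Lambda$ is smaller than a suitable constant. Then, for $0<t\le1$,
\[
\mathrm{KL}(\mathbf P_t^u\,|\,\mathbf P_t^0)\le C\epsilon^2\Lambda^{-4}\log\Lambda+C(\epsilon\Lambda)^4 .
\]
\end{prop}

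\begin{proof}
All expectations are taken in the model $u=0$. There the genealogy, including the dominating Yule process and the death times, is independent of the motion. By Bernstein's inequality, $|\dv u|\le C\epsilon\Lambda$.

\medskip\underline{Step 1}: \emph{linearization.} For the complete history of all cells up to $t$, the likelihood ratio of the model $\sigma u$ is
\[
\mathsf L(\sigma)=\exp\Big(\sum_{\rm cells}\int\frac\sigma\tau\,u\cdot\mathrm dX+\Big(\sigma\dv u-\frac{\sigma^2}{2\tau}|u|^2\Big)\mathrm dr\Big)\prod_{\rm deaths}(1-\sigma\dv u).
\]
This is an entire function of $\sigma$. The total lifetime of the cells and the number of deaths are at most $n$. For $\beta\le1$ and complex $|\sigma|\le\beta/(\epsilon\Lambda)$, we therefore have $\E[|\mathsf L(\sigma)|^2\mid\text{genealogy}]\le e^{C\beta n}$. For a small fixed $\beta$ this has bounded mean, since $n$ is geometric. Cauchy's formula gives $\|\mathsf L(1)-1-\mathsf L'(0)\|_{L^2}\le C(\epsilon\Lambda)^2$. Relative entropy is bounded by the chi-square divergence. So for any $\sigma$-field $\mathcal O$ that contains the observation,
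\begin{equation}\label{lin}
\mathrm{KL}(\mathbf P_t^u\,|\,\mathbf P_t^0)\le2\,\E\big|\E[\mathsf L'(0)\mid\mathcal O]\big|^2+C(\epsilon\Lambda)^4 .
\end{equation}

\underline{Step 2}: \emph{removing extinct branches.} Let $\mathcal T$ be the metric tree formed by the ancestors of the cells alive at $t$, and $X_p$ the position at a point $p\in\mathcal T$. Let $S_\sigma(r,x)$ be the probability, in the model $\sigma u$, that a cell at $(r,x)$ has a living descendant at $t$. It solves
\[
\partial_rS_\sigma+\tfrac\tau2\Delta S_\sigma+\sigma\dv(uS_\sigma)-S_\sigma^2=0,\qquad S_\sigma(t,\cdot)=1 .
\]
So $S_0=1/(1+t-r)$, and $S'=\partial_\sigma S_\sigma|_{\sigma=0}$ solves
\[
\partial_rS'+\tfrac\tau2\Delta S'-2S_0S'=-S_0\dv u,\qquad S'(t,\cdot)=0 .
\]
Hence $S'$ has spatial frequencies in the same shell as $u$, and Duhamel's formula gives $\|S'(r,\cdot)\|_{L^2}\le C\epsilon/\Lambda$. In particular $S'(0,\cdot)$ has mean zero, so the score vanishes on the event that $\mathcal T$ is empty.

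Along an edge of $\mathcal T$ there is no death, and at each division one of the two daughters leaves no survivor. Summing over these divisions gives the usual factor $\exp\int(2b(1-S_\sigma)-b-d)$ in the likelihood of $(\mathcal T,X)$, as in~\cite{Fitz}. The other factors are the Girsanov density along $\mathcal T$ and a constant for each branch point. Differentiating at $\sigma=0$ gives
\begin{equation}\label{score}
\E[\mathsf L'(0)\mid\mathcal T,X]=\frac1\tau\int_{\mathcal T}u\cdot\mathrm dX+\int_{\mathcal T}(\dv u-2S')\dd p .
\end{equation}

\underline{Step 3}: \emph{removing ancestral paths.} Let $X_\star$ be the position of a reference leaf. Write $X_p=X_\star+Y_p$, where $Y_p\in\mathbb R^g$ is the lifted displacement along $\mathcal T$. Since $\mu_0$ is uniform, $X_\star$ is uniform and independent of $(\mathcal T,Y)$. Let $\mathcal O$ be generated by $\mathcal T$, $X_\star$ and the values of $Y$ at the leaves.

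View $\mathcal T$ as an electric network, with resistance equal to length, grounded at the leaves. Brownian motion indexed by $\mathcal T$ is its Gaussian free field \cite[Chapter 2]{LyP}. Given $\mathcal O$, the mean of $Y$ is thus the harmonic extension $m$ of its leaf values. Its covariance is $\tau\mathsf g(p,p')\,\mathrm{Id}$, where $\mathsf g(p,\cdot)$ is the voltage produced by a unit current entering at $p$.

Let $\iota_p\in[0,1]$ be the part of this current that leaves $p$ towards the root. In the forward direction from $p$, $\mathsf g(p,\cdot)$ has slope $-(1-\iota_p)$. Let $\dot m_p$ be the slope of $m$. If $p'$ lies on the same edge, a time $\Delta r$ after $p$, Gaussian integration by parts gives
\[
\E\big[e^{2\pi ik\cdot Y_p}(Y_{p'}-Y_p)\mid\mathcal O\big]
=e^{2\pi ik\cdot m_p-2\pi^2\tau|k|^2\mathsf g(p,p)}\big(\dot m_p-2\pi i\tau(1-\iota_p)k\big)\Delta r .
\]
Insert this in the Riemann sums of the It\^o integral in \eqref{score}. Let $u_k,S_k'$ be the spatial Fourier coefficients at the time of $p$. The term $\dv u$ cancels the $1$ in $1-\iota_p$, and we obtain
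\[
\E[\mathsf L'(0)\mid\mathcal O]=\sum_ke^{2\pi ik\cdot X_\star}\!\int_{\mathcal T}e^{2\pi ik\cdot m_p-2\pi^2\tau|k|^2\mathsf g(p,p)}\Big[u_k\cdot\Big(\frac{\dot m_p}\tau+2\pi i\,\iota_pk\Big)-2S_k'\Big]\mathrm dp .
\]
Let $h_p$ be the time from $p$ to $t$. At most $n$ edges are present at any time. Shorting together all points with the same time can only lower resistances, so $\mathsf g(p,p)\ge h_p/n$. Parseval's identity in $X_\star$ and Minkowski's inequality now give
\[
\E\big|\E[\mathsf L'(0)\mid\mathcal O]\big|^2\le C\epsilon^2\,\E W^2,\qquad
W=\int_{\mathcal T}\big(1+\Lambda\iota_p+|\dot m_p|\big)E_p\dd p,\qquad E_p=e^{-2\pi^2\tau\Lambda^2h_p/n}.
\]

\underline{Step 4}: \emph{bounding $W$.} Condition on the genealogy. First, $\int_{\mathcal T}E_p\dd p\le Cn^2\Lambda^{-2}$. If $\mathcal T$ has one leaf, then $\iota=0$ and $\dot m=0$. Otherwise every edge that ends in a leaf has length at least $\ell$.

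A point with $h_p<\ell$ lies on such an edge. It sees resistance $h_p$ forwards and at least $\ell-h_p$ backwards. So $\iota_p\le\min(1,h_p/\ell)\le\min(1,\sqrt{h_p/\ell})$ for all $p$, and
\[
\int_{\mathcal T}\Lambda\iota_pE_p\dd p\le Cn^3\Lambda^{-2}\min(\ell^{-1/2},\Lambda).
\]

On an edge $e$ of length $|e|$, $\dot m$ is a conditional expectation of the increment of $Y$ divided by $|e|$. So $\E|\dot m|^2\le g\tau/|e|$ there. There are fewer than $2n$ edges, hence $\E\int_{\mathcal T}|\dot m|^2\le Cn$. By the Cauchy--Schwarz inequality, $\int_{\mathcal T}|\dot m_p|E_p\dd p$ has $L^2$ norm at most $Cn^{3/2}\Lambda^{-1}$.

On the other hand, by harmonicity, the slope on any edge is the sum of the slopes on the leaf edges descending from it. So $\|\dot m_p\|_{L^2}\le Cn\ell^{-1/2}$, and the same integral has $L^2$ norm at most $Cn^3\Lambda^{-2}\ell^{-1/2}$.

Together with Lemma~\ref{yule}, these bounds give
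\[
\E W^2\le C\Lambda^{-4}\,\E[n^6\min(\ell^{-1},\Lambda^2)]\le C\Lambda^{-4}\log\Lambda .
\]
Inserting this in \eqref{lin} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{rate}]
Let $\Lambda=\lceil\Lambda_0\rceil$, and consider the Fej\'er kernel
\[
F(x)=\prod_{i=1}^g\Big(\frac{\sin\pi\Lambda x_i}{\Lambda\sin\pi x_i}\Big)^2 .
\]
It has degree less than $\Lambda$ in each variable. Its translates by the grid points $l/\Lambda$, $l\in\{0,\dots,\Lambda-1\}^g$, sum to $1$, and $F(l/\Lambda)=\mathbf 1_{l=0}$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$, and let $j$ range over the integers with $[j,j+1]\subset\Lambda^2J$. For an array $\varsigma=(\varsigma_{jl})$ of zeros and ones, set
\[
u_\varsigma=\epsilon_0\Lambda^{-s-1}\,\nabla\Big(\cos(4\pi\Lambda x_1)\sum_{j,l}\varsigma_{jl}\,\psi(\Lambda^2t-j)\,F(x-l/\Lambda)\Big).
\]
Its spatial frequencies lie in $\Lambda\le|k|_\infty\le3\Lambda$. Bernstein's inequality gives $|u_\varsigma|\le C\epsilon_0\Lambda^{-s}$ and $\|u_\varsigma\|_{\mathcal C^s}\le C\epsilon_0$. So the models \eqref{alt} lie in $\mathfrak M$ when $\epsilon_0$ is small.

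A trigonometric polynomial $f$ of degree less than $\Lambda$ in each variable has at most $2^g$ frequencies in each class modulo $\Lambda$. Hence $\int|f|^2\ge(2\Lambda)^{-g}\sum_l|f(l/\Lambda)|^2$. It follows that
\[
\int_J\!\int|u_\varsigma-u_{\varsigma'}|^2\ge C^{-1}\epsilon_0^2\Lambda^{-2s-g-2}\sum_{j,l}|\varsigma_{jl}-\varsigma'_{jl}| .
\]
The number of indices is of order $\Lambda^{g+2}$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides arrays $\varsigma^0=0,\varsigma^1,\dots,\varsigma^M$ with $\log M\ge C^{-1}\Lambda^{g+2}$, any two of which differ in at least one eighth of their entries. The corresponding drifts have squared distances at least $C^{-1}\epsilon_0^2\Lambda^{-2s}$.

Since $s>4$, the first term in Proposition~\ref{info} dominates. The relative entropy of the whole experiment, with respect to $\varsigma=0$, is therefore at most
\[
CN\epsilon_0^2\Lambda^{-2s-4}\log\Lambda\le C\epsilon_0^2\Lambda^{g+2}.
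\]
For small $\epsilon_0$ this is at most $\frac1{16}\log M$. By \cite[Theorem 2.5]{Tsy}, under one of these models any estimator errs by at least half the minimal distance, with probability bounded below. The risk is thus at least $C^{-1}\Lambda_0^{-2s}$.
\end{proof}

\begin{rem}\label{price}
Unknown death has a polynomial cost. Suppose that $d=0$ and $q=1$ are known. The reweighted measure of a tree is then a probability measure whose mean is the marginal $p_t$ of $P^\tau$ \cite[Corollary 6]{Ven}. Build $\hat\rho$ from these measures, fix $\tilde a=0$, and minimize $\|\Pi_{\Lambda_1}\hat R_\circ\|_-$. With $u=\omega(\hat v-v)$ we now have $R_\circ=-\dv(up)$. Testing against the potential of $u$ gives $\|u\|\le C\|R_\circ\|_-\le C\|\Pi_{\Lambda_1}R_\circ\|_-+C\Lambda_1^{-s}$. The proof of Lemma~\ref{noise} then gives the faster rate $\E\|u\|^2\le CN^{-2s/(2s+g+4)}$.
\end{rem}

\section{Discussion}

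Death and subsampling hide divisions from a lineage tree, but they do not hide the law of motion. The bias found in~\cite{Ven} belongs to the reweighting by generation numbers, and the joint positions of related cells suffice to avoid it. Theorem~\ref{cons} needs only a static barcode for each founder. By Theorem~\ref{rate}, the shape and the dates of the tree improve the minimax risk by at most a constant factor. What death does change is the amount of data required (Remark~\ref{price}).

\bigskip

Several restrictions remain. We assume a compact state space, a known diffusivity, Lipschitz rates, a regular sampling probability, and a known number of founders. Compactness and the gradient form of the drift both enter through Proposition~\ref{rigid}. The sharp rate is proved on the torus, for $g\ge3$, $s>g/2+3$ and interior time windows. Its estimator uses $s$ and $L$, and the constant of Lemma~\ref{korn} is not explicit. The results are asymptotic, and we have not tested the estimators numerically.

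\begin{thebibliography}{99}\small
\bibitem{Aro} D.~G. Aronson. Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.} 73 (1967).
\bibitem{Chi} L. Chizat, S. Zhang, M. Heitz, G. Schiebinger. Trajectory inference via mean-field Langevin in path space. \emph{NeurIPS} (2022).
\bibitem{EF} L. Escauriaza, F.~J. Fern\'andez. Unique continuation for parabolic operators. \emph{Ark. Mat.} 41 (2003), 35--60.
\bibitem{Fitz} R.~G. FitzJohn. Quantitative traits and diversification. \emph{Syst. Biol.} 59 (2010).
\bibitem{For} A. Forrow, G. Schiebinger. LineageOT is a unified framework for lineage tracing and trajectory inference. \emph{Nat. Commun.} 12 (2021).
\bibitem{Gow} G. Gowri et al. Learning developmental dynamics from lineage context. arXiv:2610.40447 (2026).
\bibitem{HR} S.~C. Harris, M.~I. Roberts. The many-to-few lemma and multiple spines. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53 (2017).
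\bibitem{Hor} S. Hormoz, N. Desprat, B.~I. Shraiman. Inferring epigenetic dynamics from kin correlations. \emph{PNAS} 112 (2015).
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
\bibitem{Lav} H. Lavenant, S. Zhang, Y.-H. Kim, G. Schiebinger. Towards a mathematical theory of trajectory inference. arXiv:2102.09204; \emph{Ann. Appl. Probab.} 34 (2024).
\bibitem{LM} J.-L. Lions, B. Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.} 8 (1960).
\bibitem{LP} S. Louca, M.~W. Pennell. Extant timetrees are consistent with a myriad of diversification histories. \emph{Nature} 580 (2020).
\bibitem{LyP} R. Lyons, Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MB} D.~A. Messenger, D.~M. Bortz. Weak SINDy for partial differential equations. \emph{J. Comput. Phys.} 443 (2021).
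\bibitem{NM} N.~D. Nguyen, V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060 (2026).
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Ven} E. Ventre, A. Forrow, N. Gadhiwala, P. Chakraborty, O. Angel, G. Schiebinger. Trajectory inference for a branching SDE model of cell differentiation. arXiv:2307.07687 (version of July 2023).
\bibitem{Wei} C. Weinreb, S. Wolock, B.~K. Tusi, M. Socolovsky, A.~M. Klein. Fundamental limits on dynamic inference from single-cell snapshots. \emph{PNAS} 115 (2018).
\bibitem{Yao} R. Yao, A. Nitanda, X. Chen, Y. Yang. Learning density evolution from snapshot data. arXiv:2502.17738 (2025).
\bibitem{Yi} S. Yi, S. Balakrishnan, G. Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014 (2026).
\end{thebibliography}

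\end{document}
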